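# Estimating Potential Correlations: The Minimax Exponent for Smooth Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

The hypercontractivity coefficient $s(X;Y)$ measures dependence that may be confined to rare values of $X$. We determine, up to logarithmic factors, how accurately it can be estimated from $n$ samples of continuous variables on $[0,1]^{d_x}\times[0,1]^{d_y}$. We assume that the conditional density of $Y$ given $X$ is bounded below and $\beta$-Hölder. The law of $X$ need only dominate $\alpha$ times Lebesgue measure, where $\alpha\ge1/n$. (i) The minimax error is $(n\alpha)^{-\min\{1/2,\;4\beta/(4\beta+2d_x+d_y)\}}$, up to logarithmic factors. The dimension of $X$ counts twice, so the exponent is directional. (ii) For fixed $\alpha$ and $4\beta>2d_x+d_y$, the minimax error is of order exactly $n^{-1/2}$. (iii) If the law of $X$ is unrestricted and a fraction $\eta\le1/4$ of the data is corrupted, the minimax error is of order $1/\log(1/(\eta+1/n))$.

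## 1 Introduction

Two variables can be strongly dependent on a set of inputs that is seldom observed. Kim, Gao, Kannan, Oh and Viswanath [12] call this a *potential correlation*. They measure it by the square root of the hypercontractivity coefficient
$$
s(X;Y)=\sup_{r}\frac{D(rW\,\|\,q)}{D(r\,\|\,P_X)} .\tag{1}
$$
Here $W$ is the channel from $X$ to $Y$, $q$ is the law of $Y$, and $r$ ranges over input laws with $0<D(r\|P_X)<\infty$. The coefficient goes back to Ahlswede and Gács [1]. It is also the initial slope of the information bottleneck curve [2].

The aim of [12] is to estimate (1) from continuous data. The consistency theorem proved there assumes a discrete $X$, exact access to the likelihood ratios, and a maximizer that is bounded and separated from $P_X$. The authors also observe that one outlier can dominate their estimate, and leave robust estimation open. Related work gives finite-alphabet bounds for the information bottleneck [14] and consistency for kernel canonical correlation [8]. We know of no earlier rate of convergence for (1) with continuous variables.

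Classical theory suggests two different answers. Smooth integral functionals of a density in dimension $d$, such as entropy, can be estimated at rate $n^{-1/2}$ once $4\beta>d$ [3, 13]. The value of a density at a point cannot, for any finite smoothness [15]. The coefficient has both features, since it integrates over $y$ and searches over arbitrarily small sets of $x$. We show that the rate $n^{-1/2}$ is attainable, beyond a new threshold.

Our **main contributions** concern Hölder channels whose densities are bounded below.

- We find the minimax exponent for both $s$ and $\sqrt s$, in all dimensions and for all smoothness levels. The bounds track the rarity $\alpha$ of the inputs and require no smoothness of $P_X$ (Section 2.2).
- We find the minimax error up to constants when inputs may be arbitrarily rare and the sample contains outliers (Section 2.3).
- We construct an estimator that attains the exponent. It requires no assumption that the supremum in (1) is attained, unique, or separated from $P_X$ (Section 3).

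The upper bound rests on two observations. First, one Blahut–Arimoto step [4] turns a nearly optimal input into a smooth one, whose width is determined by $s$ itself. Inputs that are narrow enough to be hard to evaluate therefore matter only when $s$ is small. Second, the numerator of (1) is a geometrically convergent series in multilinear moments of the channel. This reduces the supremum to a list of scalar estimation problems.

The scalar problems are handled by higher-order bias correction, as in [3, 11, 16]. We also use the confidence-set and minimum-distance methods of [6, 7].

## 2 Limits of estimating potential correlations

### 2.1 Smooth channels with rare inputs

Let $X\in[0,1]^{d_x}$ and $Y\in[0,1]^{d_y}$, and let $W(y|x)$ be the conditional density. For $\beta>0$ and $k=\lceil\beta\rceil-1$, the norm $\|\cdot\|_{C^\beta}$ is the largest supremum norm of a derivative of order at most $k$, plus the largest $(\beta-k)$-Hölder seminorm of a derivative of order $k$.

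Fix $\beta_x,\beta_y>0$ and $L>1$. For $\alpha\in[0,1]$, let $\mathcal P_\alpha$ consist of the joint laws $P$ such that

1. $P_X(A)\ge\alpha\,\mathrm{vol}(A)$ for every Borel set $A$;
2. $W(y|x)\ge1/L$ for all $x,y$;
3. $\|W(y|\cdot)\|_{C^{\beta_x}}\le L$ and $\|W(\cdot|x)\|_{C^{\beta_y}}\le L$ for all $x,y$.

Thus $P_X$ may put mass $1-\alpha$ on a dominant region, in any way, and only $\alpha$ on the region that carries the dependence. This is the rare/dominant scenario of [12]. Write $s(P)$ for (1), with $s(P)=0$ if $X$ is constant, and set
$$
u=\frac{d_x}{\beta_x},\qquad v=\frac{d_y}{\beta_y},\qquad \kappa=\frac4{4+2u+v},\qquad m=n\alpha .
$$
Fix an error probability $\delta\in(0,1)$. The letters $c$ and $C$ denote positive constants that depend only on $d_x,d_y,\beta_x,\beta_y,L,\delta$ and may change from line to line.

### 2.2 The minimax exponent

**Theorem 1.** Let $n\ge3$ and $1/n\le\alpha\le1$. For every $P\in\mathcal P_\alpha$, the estimator $\hat s$ of Section 3 satisfies, with probability at least $1-\delta$,
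$$
|\hat s-s(P)|\le C\Big(\frac{\log^C(e/\alpha)}{\sqrt m}+\frac{\log^Cn}{m^{\kappa}}\Big),
\qquad
\big|\sqrt{\hat s}-\sqrt{s(P)}\big|\le\frac{C\log^Cn}{m^{\kappa/2}} .\tag{2}
$$

No estimator has a better exponent.

**Theorem 2.** Let $n\ge3$ and $1/n\le\alpha\le1$. For every estimator $\hat s\ge0$, each of the inequalities
$$
|\hat s-s(P)|\ge c\Big(\frac1{\sqrt m\,\log(e/\alpha)}+\frac1{m^{\kappa}\log n}\Big),
\qquad
\big|\sqrt{\hat s}-\sqrt{s(P)}\big|\ge\frac{c}{m^{\kappa/2}\sqrt{\log n}}
$$
holds with probability at least $1/3$ for some $P\in\mathcal P_\alpha$.

Theorem 1 follows from Propositions 1 and 2 below. Theorem 2 is proved in Section 4.4.

**Remark 1 (Parametric rate).** For fixed $\alpha$, the minimax error for $s$ is $\Theta(n^{-1/2})$ if $2u+v<4$, and is polynomially larger if $2u+v>4$. For scalar variables with common smoothness $\beta$, the threshold is $\beta=3/4$. In particular, Lipschitz channels admit the parametric rate. For $\sqrt s$, the parametric rate is impossible at every smoothness.

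**Remark 2 (Direction).** With common smoothness, the threshold for integral functionals of the joint density is $4\beta=d_x+d_y$. For $s(X;Y)$ it is $4\beta=2d_x+d_y$. The extra $d_x$ is the statistical cost of looking for dependence on small sets of inputs.

**Remark 3 (Power).** Thresholding $\hat s$ distinguishes independence from $s\ge Cm^{-\kappa}\log^Cn$. By the proof of Theorem 2, no test with both error probabilities below $1/3$ distinguishes it from $s\ge cm^{-\kappa}/\log n$. This gives the detection exponent, over $\mathcal P_\alpha$, for the testing problem studied numerically in [12].

Condition 2 is a real restriction. It excludes noiseless relations, and dropping it changes the minimax rate already for entropy [9].

### 2.3 Arbitrarily rare inputs and outliers

Call a sample *$\eta$-corrupted* if an adversary who sees it has replaced at most $\eta n$ of its points. For $n\ge4$ and $\eta\le1/4$, put $\eta_n=\eta+1/n$.

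**Theorem 3.** There is an estimator $\check s$, not depending on $\eta$, with the following property. For every $P\in\mathcal P_0$ and every $\eta$-corruption, with probability at least $1-\delta$,
$$
|\check s-s(P)|\le\frac C{\log(1/\eta_n)},
\qquad\text{and}\qquad
|\check s-s(P)|\le\eta_n^{\,c}\ \text{ if }\ s(P)\ge\frac C{\log(1/\eta_n)} .
$$
Conversely, every estimator errs by at least $c/\log(1/\eta_n)$ with probability at least $1/3$, for some $P\in\mathcal P_0$ and some $\eta$-corruption.

So part of the outlier sensitivity seen in [12] is unavoidable, but coefficients above a logarithmic floor can be estimated with polynomial accuracy. The proof is in Section 4.5.

## 3 Estimator of the hypercontractivity coefficient

The estimator measures finitely many moments of $P$ and returns the smallest coefficient compatible with them. It uses the parameters of the class. We do not claim that it runs in polynomial time; the related information bottleneck problem is NP-hard even for a known distribution [5].

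We may assume that $m$ exceeds a large constant, since otherwise (2) is trivial. Let $\varepsilon=m^{-\kappa/2}$, and let $J$ be the least integer with $2^{-J\beta_x}\le\varepsilon$. For $0\le j\le J$ put
$$
N_j=m2^{-jd_x},\qquad\sigma_j=\sqrt{(j+1)/N_j},\qquad\gamma=\varepsilon^{\max\{1/2,\,1-v/4\}} .
$$
Since $m=\varepsilon^{-(2+u+v/2)}$, we have
$$
N_J\asymp\varepsilon^{-2-v/2},\qquad (J+1)\sigma_J\le\varepsilon\le\gamma\le\sqrt\varepsilon,\qquad \gamma/\sqrt{N_J}\le C\varepsilon^2 .\tag{3}
$$

**Test functions.** Let $\mathcal Q_j$ be the partition of $[0,1]^{d_x}$ into dyadic cubes of side $2^{-j}$. On a cube $Q\in\mathcal Q_j$ with center $x_Q$, use the coordinate $z=2^j(x-x_Q)\in[-\frac12,\frac12]^{d_x}$. Let $\hat{\mathsf E}$ denote the average over the first half of the sample, and let $\pi_Q=\hat{\mathsf E}\mathbf 1_Q$. If some $\pi_Q$ vanishes, output $1$.

Put $k=\lceil\beta_x\rceil-1$. The *atoms* of level $j$ are the nonnegative functions
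$$
\mathbf 1_Q/\pi_Q\quad\text{and}\quad(1\pm z^\nu)\mathbf 1_Q/\pi_Q,\qquad Q\in\mathcal Q_j,\quad1\le|\nu|\le k .
$$
The constant $1$ is an atom of level $0$. With $b$ ranging over the atoms of level at most $j$, define the *outer* and *inner* functions
$$
\mathcal O_j=\{b-\hat{\mathsf E}b\}\cup\{\varepsilon\},\qquad \mathcal I_j=\{b/4,\ 4b\}.
$$

For a function $w$ of $x$, write $p_w(y)=\mathsf E[w(X)W(y|X)]$, so that $q=p_1$. A *moment* of level $j$ and order $i\ge0$ is
$$
M_P(o,o';w_1,\dots,w_i)=\int p_o\,p_{o'}\prod_{l=1}^i\Big(1-\frac{p_{w_l}}{12L}\Big)\,dy,
\qquad o,o'\in\mathcal O_j,\quad w_l\in\mathcal I_j .\tag{4}
$$
Set $\theta=1-1/(192L^2)$. We use the orders $i\le I$, where $I$ is the least integer with $\theta^{I/2}\le\varepsilon^2$.

**Estimation.** Divide $[0,1]^{d_y}$ into $H$ congruent cubes. Let $\Pi_H$ be the $L^2$ projection onto piecewise polynomials of degree less than $\beta_y$. Fix an orthonormal basis $(e_\iota)$ of its range, with each element supported on one cube. Sample averages of $w(X)e_\iota(Y)$ estimate the coefficients of $\Pi_Hp_w$ without bias.

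For each atom $b$, compute this estimate from the first half of the sample, with $H\asymp(N_J/\log m)^{v/(2+v)}$. Let the pilot $\tilde p_b$ be a nearest point to it, in supremum norm, in the compact set
$$
\{g:\ \|g\|_{C^{\beta_y}}\le3L,\ \ g\ge1/(4L)\}.
$$
Pilots for outer and inner functions are defined by linearity.

Write a moment (4) as $\int\prod_{l=1}^{i+2}F_l$. Let $\tilde F_l$ be the pilot for $F_l$, and let $\rho_l=F_l-\tilde F_l$. For $T\subseteq\{1,\dots,i+2\}$ let $\omega_T=\prod_{l\notin T}\tilde F_l$.

Split the second half of the sample into $B=\lceil C_0(i+1)(j+1)\rceil$ groups, and each group into three equal parts. In each group compute
$$
\sum_{|T|\le3}\int\omega_T\prod_{l\in T}\hat\rho_l\,dy .\tag{5}
$$
Here $\hat\rho_l$ is the unbiased estimate of $\Pi_H\rho_l$, and different $l\in T$ use different parts. We take $H\asymp\varepsilon^{-v}$ if $|T|\le2$, and $H\asymp\varepsilon^{-3v/4}$ if $|T|=3$. Let $\hat M$ be the median of (5) over the groups.

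**Optimization.** Define the *amplitude* of a law by
$$
a(P)=\max_x\|W(\cdot|x)-q\|_2 .
$$
A law $P'\in\mathcal P_\alpha$, with expectation $\mathsf E'$, is *accepted* if the following hold for every $j\le J$:
$$
\big|(\mathsf E'-\hat{\mathsf E})[z^\nu\mathbf 1_Q]\big|<C_1\sigma_j\pi_Q
\qquad\text{for }Q\in\mathcal Q_j,\ \ |\nu|\le\log_2m,\tag{6}
$$
$$
|M_{P'}-\hat M|<C_1\theta^{i/2}\big(a(P')\sigma_j+(j+1)^{3/2}\varepsilon^2\big)
\qquad\text{for all moments of level }j\text{ and order }i\le I.\tag{7}
$$
The estimator is $\hat s=\inf\{s(P'):P'\text{ is accepted}\}$, with $\inf\emptyset=1$. It is upper semicontinuous in finitely many statistics, and hence measurable.

**Proposition 1.** For sufficiently large constants $C_0$ and $C_1$, the true law $P\in\mathcal P_\alpha$ is accepted with probability at least $1-\delta$.

**Proposition 2.** If $P$ and $P'$ are both accepted, then (2) holds with $s(P')$ in place of $\hat s$.

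These two statements prove Theorem 1. They also show that the accepted coefficients span a confidence interval whose length obeys (2).

## 4 Proofs

### 4.1 Nearly optimal inputs

Let $\phi(t)=t\log t-t+1$. For a function $f\ge0$ of $x$, put $f^\tau=1-\tau+\tau f$. Taylor's formula gives
$$
\Phi_P(f):=\int q\,\phi(p_f/q)\,dy=\int_0^1(1-\tau)\int\frac{p_{f-1}^2}{p_{f^\tau}}\,dy\,d\tau .\tag{8}
$$
If $\mathsf Ef=1$, then $\Phi_P(f)$ and $\mathsf E\phi(f)$ are the numerator and denominator of (1) at $r=fP_X$. In that case (8) gives
$$
\frac1{2L}\|p_f-q\|_2^2\le\Phi_P(f)\le\frac L2\|p_f-q\|_2^2 .\tag{9}
$$
The same bounds hold for $D(q\|p_f)$. For general $f$, applying (1) to $f/\mathsf Ef$ gives
$$
\Phi_P(f)\le s(P)\,\mathsf E\phi(f)+\phi(\mathsf Ef).\tag{10}
$$

**Lemma 1.** Let $P\in\mathcal P_\alpha$, $s=s(P)$ and $a=a(P)$. Then $s\le La^2$. If $\alpha,a>0$, then
$$
s\ge\frac{ca^2}{\ell(a)},\qquad\text{where }\ \ell(a)=\log(e/\alpha)+\log_+(1/a).
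$$

*Proof.* If $\mathsf Ef=1$, then $p_f-q=\mathsf E[(f-1)(W(\cdot|X)-q)]$. By Pinsker's inequality, $\|p_f-q\|_2^2\le2a^2\mathsf E\phi(f)$. Now use (9).

For the lower bound, let $x_0$ attain the amplitude. There is a cube $A\ni x_0$ of side $ca^{1/\min(\beta_x,1)}$ on which $\|W(\cdot|x)-W(\cdot|x_0)\|_2\le a/2$. Take $f=\mathbf 1_A/P_X(A)$. Then $\|p_f-q\|_2\ge a/2$, while $\mathsf E\phi(f)=\log(1/P_X(A))\le C\ell(a)$. ∎

**Lemma 2.** Let $P\in\mathcal P_0$ have $s>0$, and let $s/2\le\lambda<s$. There is a function $f=e^V/\mathsf Ee^V$ such that $K=\mathsf E\phi(f)$ satisfies
$$
0<K\le Ca^2/s,\qquad\|V\|_\infty\le Ca\sqrt{K/s},\qquad\|V\|_{C^{\beta_x}}\le C\sqrt{K/s}.
$$
Moreover, every bounded $g\ge0$ with $\mathsf Eg=1$ satisfies
$$
\Phi_P(g)\ge\lambda\,\mathsf E\phi(g)-\lambda\,\mathsf E[g\log(g/f)].\tag{11}
$$

*Proof.* Choose $f_0\ge0$ of mean one with $\Phi_P(f_0)>\lambda\mathsf E\phi(f_0)$. Put
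$$
\psi=\log(p_{f_0}/q),\qquad U(x)=\int\psi(y)W(y|x)\,dy,\qquad Z=\mathsf Ee^{U/\lambda},\qquad f=e^{U/\lambda}/Z .
$$
Since $\int qe^\psi=1$, we have $\Phi_P(g)\ge\int p_g\psi=\mathsf E[gU]$, with equality at $g=f_0$. Also
$$
\mathsf E[gU]-\lambda\mathsf E\phi(g)=\lambda\log Z-\lambda\mathsf E[g\log(g/f)] .
$$
Taking $g=f_0$ shows that $\log Z>0$, which proves (11).

Taking $g=f$ gives
$$
\lambda K<\int p_f\psi=\int(p_f-q)\psi-D(q\|p_{f_0})\le\|p_f-q\|_2\|\psi\|_2-c\|\psi\|_2^2 .
$$
Hence $0<\|\psi\|_2\le C\|p_f-q\|_2\le C\sqrt{sK}$, by (9) and the definition of $s$. Also $\lambda K<\Phi_P(f)\le La^2/2$.

Finally, take $V(x)=\lambda^{-1}\int\psi(y)\,(W(y|x)-q(y))\,dy$. Then $\|V\|_\infty\le a\|\psi\|_2/\lambda$ and $\|V\|_{C^{\beta_x}}\le2L\|\psi\|_2/\lambda$. ∎

We will use two standard inequalities on a cube [10, Appendix A]:
$$
\|\partial^\nu g\|_\infty\le C\|g\|_\infty^{1-|\nu|/\beta}\|g\|_{C^\beta}^{|\nu|/\beta}\quad(|\nu|<\beta),
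\qquad
\|gh\|_{C^\beta}\le C\big(\|g\|_\infty\|h\|_{C^\beta}+\|g\|_{C^\beta}\|h\|_\infty\big).\tag{12}
$$

### 4.2 Proof of Proposition 1

*The first half of the sample.* For $Q\in\mathcal Q_j$ we have $nP_X(Q)\ge N_j$. The variable $z^\nu\mathbf 1_Q$ is bounded by $2^{-|\nu|}$ and has variance at most $4^{-|\nu|}P_X(Q)$. By Bernstein's inequality,
$$
|(\mathsf E-\hat{\mathsf E})[z^\nu\mathbf 1_Q]|\le C\sigma_jP_X(Q)
$$
outside an event of probability $2e^{-C'(j+1+|\nu|)}$, where $C'$ can be made as large as we wish. A union bound proves (6), together with $P_X(Q)/\pi_Q\in[\frac12,\frac32]$. In particular $\mathsf Eb\in[\frac14,3]$ for every atom, so $p_b$ lies in the set onto which its pilot is projected.

Local Taylor approximation gives
$$
\|\Pi_Hg\|_\infty\le C\|g\|_\infty,\qquad\|g-\Pi_Hg\|_\infty\le CH^{-1/v}\|g\|_{C^{\beta_y}},\qquad\|e_\iota\|_\infty\le C\sqrt H .\tag{13}
$$
For an atom $b$ supported on $Q$, the function $\pi_Qb/P_X(Q)$ is deterministic. Apply Bernstein's inequality to its products with the $e_\iota$. There are polynomially many such products in $m$, so simultaneously for all atoms
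$$
\|\tilde p_b-p_b\|_\infty\le C\Big(H^{-1/v}+\sqrt{H\log m/N_J}\Big)\le C(\log m/N_J)^{1/(2+v)}\le\gamma .
$$
The last step holds for large $m$, because $(2+v/2)/(2+v)>\max\{1/2,1-v/4\}$.

All these events hold with probability at least $1-\delta/2$. We condition on such a first half.

*Bounds on the factors.* Fix a moment of level $j$ and order $i$. Let $\Gamma$ denote any quantity of the form $C(i+1)^C\theta^i$.

The inner factors and their pilots take values in $[0,\theta]$. All factors and pilots have bounded $C^{\beta_y}$ norm, and $\|\rho_l\|_\infty\le C\gamma$. Leibniz's rule therefore gives $\|\omega_T\|_{C^{\beta_y}}\le\Gamma$ for $|T|\le3$.

The outer factors have $L^2$ norm at most $C(a+\varepsilon)$, since
$$
p_{b-\hat{\mathsf E}b}=\mathsf E[b\,(W(\cdot|X)-q)]+(\mathsf Eb-\hat{\mathsf E}b)\,q .
$$
If $|T|=1$, then $\omega_T$ contains an outer pilot, so $\|\omega_T\|_2\le\Gamma(a+\gamma)$.

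*Bias.* Taylor's formula for the product shows that
$$
\Big|M_P-\sum_{|T|\le3}\int\omega_T\prod_{l\in T}\rho_l\Big|\le\Gamma\gamma^4\le\Gamma\varepsilon^2 .
$$
The mean of (5) is the same sum with each $\rho_l$ replaced by $\rho_l-\rho_l^\perp$, where $g^\perp=g-\Pi_Hg$. Expand the difference. Terms with at least two factors $\rho^\perp$ are bounded directly by (13). A term with exactly one has the form $\int g\rho_l^\perp=\int g^\perp\rho_l^\perp$, to which (13) also applies.

For $|T|\le2$, each term is at most $\Gamma H^{-2/v}\le\Gamma\varepsilon^2$. For $|T|=3$ we gain a factor $\gamma$, using (12) to bound $\|g\|_{C^{\beta_y}}$. Each term is then at most $\Gamma\gamma H^{-2/v}\le\Gamma\gamma\varepsilon^{3/2}\le\Gamma\varepsilon^2$.

*Variance.* Write $\hat\rho_l=\Pi_H\rho_l+\xi_l$. Every $w\in\mathcal O_j\cup\mathcal I_j$ has $\mathsf Ew^2\le C2^{jd_x}/\alpha$. Since $W\le L$, the covariance operator of $\xi_l$ has norm at most $CB/N_j$.

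Consider the form $(g_1,\dots,g_r)\mapsto\int\omega g_1\cdots g_r$ on the range of $\Pi_H$. Summing over cubes and using (13), its squared Hilbert–Schmidt norm is at most $CH^{r-1}\|\omega\|_2^2$. By independence,
$$
\mathsf E\Big(\int\omega\,\xi_{l_1}\cdots\xi_{l_r}\Big)^2\le C(B/N_j)^rH^{r-1}\|\omega\|_2^2,\qquad r=1,2,3 .
$$
The centered part of (5) is a sum of at most $C(i+1)^3$ such integrals. All have $\|\omega\|_2\le\Gamma$, and those with $r=1$ have $\|\omega\|_2\le\Gamma(a+\gamma)$.

By (3), $\gamma^2/N_j\le C\varepsilon^4$ and $H/N_j^2\le C\varepsilon^4$. The case $r=3$ occurs only with $H\asymp\varepsilon^{-3v/4}$, where $H^2/N_j^3\le C\varepsilon^6$. So the root mean squared error of (5) is at most
$$
\Gamma\big(a\sqrt{B/N_j}+B^{3/2}\varepsilon^2\big).
$$
By Chebyshev's and Hoeffding's inequalities, the median exceeds twice this error with probability at most $e^{-B/8}$. There are at most $(C2^{jd_x})^{i+2}$ moments of level $j$ and order $i$. For large $C_0$, the failure probabilities sum to at most $\delta/2$. Since $(i+1)^C\theta^i\le C\theta^{i/2}$, condition (7) holds for large $C_1$. ∎

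### 4.3 Proof of Proposition 2

This argument is deterministic. By symmetry, assume $s=s(P)>s'=s(P')$. Put $a=a(P)$ and $\ell=\ell(a)$. **In this proof, $A\lesssim A'$ means $A\le C\ell^CA'$.**

If $a<\varepsilon$, then $s\le L\varepsilon^2$ and both claims hold. So assume $a\ge\varepsilon$, which gives $\ell\le C\log n$. Both claims also hold if $a\lesssim\varepsilon$. We may therefore assume
$$
a\ge C_2\ell^{C_2}\varepsilon\tag{14}
$$
for a constant $C_2$ as large as we need.

We also have $a(P')\lesssim a$. Indeed, if $a(P')\ge a$, then Lemma 1 gives $a(P')^2\le C\ell s'\le C\ell a^2$.

*Consequences of acceptance.* For a function $g$ given on $Q$ by a power series in $z$, let $\|g\|_Q$ be the sum of the absolute values of its coefficients. This norm is submultiplicative, and it does not increase on passing to a dyadic subcube. On polynomials of degree at most $k$, it is equivalent to the supremum norm on $Q$. Put
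$$
|g|_j=\sum_{Q\in\mathcal Q_j}\pi_Q\|g\|_Q .
$$
Taking $\nu=0$ in (6) gives $P_X(Q)/\pi_Q\in[\frac12,\frac32]$. Then (6) extends to all $\nu$, since $|z^\nu|\le1/m$ when $|\nu|>\log_2m$. The same holds for $P'$. Hence
$$
|(\mathsf E-\hat{\mathsf E})g|+|(\mathsf E'-\hat{\mathsf E})g|\le C\sigma_j|g|_j .\tag{15}
$$
Let $\Delta=M_P-M_{P'}$. Every moment of level $j$ and any order $i$ satisfies
$$
|\Delta|\lesssim\theta^{i/2}E_j,\qquad E_j=a\sigma_j+(j+1)^{3/2}\varepsilon^2 .\tag{16}
$$
For $i\le I$ this follows from (7). For $i>I$, both moments are at most $C\theta^i\le C\theta^{i/2}\varepsilon^2$ in absolute value.

**Step 1: approximating a nearly optimal input.** Fix $\lambda\in(\max\{s',s/2\},s)$, and take $f,V,K$ from Lemma 2. By Lemma 1,
$$
K\le C\ell,\qquad\|V\|_\infty+\|\log f\|_\infty\le C\sqrt{\ell K},\qquad\|V\|_{C^{\beta_x}}\le C\sqrt{\ell K}/a .\tag{17}
$$
Put $t_j=2^{-j\beta_x}/a$. For a small constant $c_0$, let $j_0$ be the least integer with
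$$
t_{j_0}^{1/\beta_x}\le c_0\,\ell^{-1/\min(\beta_x,1)} .
$$
Then $1\le j_0\le C\ell$ and $1\lesssim t_{j_0}\le1$. By (14), $j_0\le J$.

Let $j\ge j_0$ and $Q\in\mathcal Q_j$, and regard $V-V(x_Q)$ as a function of $z$. By (12) and (17), its derivatives of order $1\le r\le k$ are at most $C\sqrt{\ell K}\,t_j^{r/\beta_x}$. Its top Hölder seminorm is at most $C\sqrt{\ell K}\,t_j$. In particular, its $C^{\beta_x}$ norm tends to zero with $c_0$.

Let $\bar f_j$ be, on each $Q$, the Taylor polynomial of $f$ of degree $k$ at $x_Q$. For small $c_0$, the chain rule gives, on $Q$,
$$
\Big|\frac f{f(x_Q)}-1\Big|\le\frac1{10},\qquad
\Big\|\frac{\bar f_j}{f(x_Q)}-1\Big\|_Q\le\frac1{10},\qquad
|\bar f_j-f|\lesssim\sqrt K\,t_jf .\tag{18}
$$
Set $f_j=\bar f_j/\mathsf E\bar f_j$, so that also $|f_j-f|\lesssim\sqrt K\,t_jf$. Put $f_{j_0-1}=1$ and $g_j=f_j-f_{j-1}$. We claim that, for $j_0\le j\le J$,
$$
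|f_j-1|_j\lesssim\sqrt K,\qquad|g_j|_j\lesssim\sqrt K\,t_j .\tag{19}
$$
For the first bound, write
$$
\sup_Q|f_j-1|\le\inf_Q|f-1|+\operatorname{osc}_Qf+\sup_Q|f_j-f| .
$$
The last two terms are $\lesssim\sqrt Kf(x_Q)$. The first term, summed with weights $\pi_Q$, is at most $2\mathsf E|f-1|\le2\sqrt{2K}$. The second bound in (19) follows from the approximation error when $j>j_0$. For $j=j_0$ it follows from the first bound, since $t_{j_0}\gtrsim1$.

**Step 2: comparing the numerators.** We need three ways of expressing these functions through the test functions.

(a) *The functions $f_j^\tau$ and $f_{j-1}^\tau$ lie in the convex hull of $\mathcal I_j$.* By (18), $\bar f_j/f(x_Q)$ is a convex combination of $1$ and the polynomials $1\pm z^\nu$. So $f_j$ is a nonnegative combination of atoms, with total weight $\sum_Q\pi_Qf(x_Q)/\mathsf E\bar f_j\in[\frac14,4]$. The constant $1$ is in the hull too.

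(b) *A piecewise polynomial $g$ of degree at most $k$ on $\mathcal Q_j$ is a combination of differences of elements of $\mathcal I_j$, with coefficients of absolute sum at most $C|g|_j$.* Indeed, $g=\sum_bc_bb$ with $\sum|c_b|\le2|g|_j$, and $b=\frac4{15}(4b-b/4)$.

(c) *If in addition $\mathsf Eg=0$, then $g$ is a combination of elements of $\mathcal O_j$, with coefficients of absolute sum at most $C|g|_j$.* Indeed, $g=\sum_bc_b(b-\hat{\mathsf E}b)+\hat{\mathsf E}g$, and $|\hat{\mathsf E}g|\le C\varepsilon|g|_j$ by (15).

Under both laws, (a) places $1-p_{f_J^\tau}/(12L)$ in $[0,\theta]$. Expanding the reciprocal in (8) as a geometric series, and using the notation (4) for arbitrary functions, we obtain
$$
\Phi_P(f_J)-\Phi_{P'}(f_J)=\frac1{12L}\sum_{i\ge0}\int_0^1(1-\tau)\,
\Delta\big(f_J-1,f_J-1;\underbrace{f_J^\tau,\dots,f_J^\tau}_{i}\big)\,d\tau .
$$
The integrand vanishes if $f_J$ is replaced by $f_{j_0-1}=1$. Pass from $f_{j-1}$ to $f_j$ one argument at a time. The form $\Delta$ is linear in its two outer arguments and affine in each inner argument.

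Apply (a)–(c), (16) and (19). Changing an outer argument costs $\lesssim Kt_j\theta^{i/2}E_j$. Changing an inner argument costs $\lesssim K^{3/2}t_j\theta^{i/2}E_j$, and $K\lesssim1$. Summing over the $i+2$ arguments, over $i$ and over $j$ gives
$$
|\Phi_P(f_J)-\Phi_{P'}(f_J)|\lesssim K\sum_{j=j_0}^Jt_jE_j\lesssim K(S+\varepsilon^2),
\qquad S=\sum_{j=j_0}^J2^{-j\beta_x}\sigma_j .\tag{20}
$$
The last step uses $j_0\le C\ell$ and the geometric decay of $t_j$.

**Step 3: comparing the denominators.** We have
$$
\phi(f_j)-\phi(f_{j-1})=g_j\int_0^1\log(f_{j-1}+\tau g_j)\,d\tau .
$$
On $Q\in\mathcal Q_j$, the function $h=f_{j-1}+\tau g_j$ has the form $h(x_Q)(1+G)$ with $\|G\|_Q\le\frac1{10}$, by (18). Together with (17), this gives $\|\log h\|_Q\le C\ell$.

In fact $\|\log h\|_Q\lesssim\sqrt K$. This follows from the previous bound unless $K\le c\ell^{-C}$. In that case (17) and (18) give $\|h-1\|_Q\le C\ell^C\sqrt K\le\frac12$, and the power series of the logarithm gives the claim.

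Therefore $|\phi(f_j)-\phi(f_{j-1})|_j\lesssim Kt_j$. By (15) and $s'\le La^2$,
$$
s'\,|(\mathsf E-\mathsf E')\phi(f_J)|\lesssim a^2K\sum_{j=j_0}^Jt_j\sigma_j\lesssim KS .\tag{21}
$$
The mean value theorem gives $|\mathsf E\phi(f_J)-K|\lesssim Kt_J$. Since $t_J\le\varepsilon/a$, assumption (14) yields $\mathsf E\phi(f_J)\ge K/2$.

**Step 4: conclusion.** Apply (11) under $P$ and (10) under $P'$, both to $f_J$:
$$
(\lambda-s')\mathsf E\phi(f_J)\le|\Phi_P(f_J)-\Phi_{P'}(f_J)|+s'|(\mathsf E-\mathsf E')\phi(f_J)|+\lambda\mathsf E\Big[f_J\log\frac{f_J}f\Big]+\phi(\mathsf E'f_J).
$$
The third term is at most $\lambda\mathsf E[(f_J-f)^2/f]\lesssim a^2Kt_J^2\le K\varepsilon^2$. The fourth is at most $(\mathsf E'f_J-1)^2\lesssim K\varepsilon^2$, by (15) and (19).

By (20) and (21), every term on the right carries the factor $K$, however small $K$ is. Dividing by it and letting $\lambda\uparrow s$, we find
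$$
s-s'\le C\ell^C(S+\varepsilon^2).\tag{22}
$$
The terms of $S$ are $m^{-1/2}\sqrt{j+1}\,2^{-j(\beta_x-d_x/2)}$. There are two cases.

- If $u<2$, then $S\le Cm^{-1/2}2^{-cj_0}\le Cm^{-1/2}a^c$. Moreover $\ell^Ca^c\le C\log^C(e/\alpha)$.
- If $u\ge2$, then $S\le(J+1)\varepsilon\sigma_J\le\varepsilon^2$ by (3).

This proves the first bound in (2).

In both cases we also have $S\le C2^{-j_0\beta_x}\sigma_J\le Ca\varepsilon$. By (22) and Lemma 1, $s-s'\lesssim\varepsilon\sqrt s$. Hence $\sqrt s-\sqrt{s'}\lesssim\varepsilon$, which is the second bound. ∎

### 4.4 Proof of Theorem 2

We use the classical random-sign perturbation, placed over one small set of rare inputs. Let
$$
P_X=\alpha\,\mathrm{Unif}[0,1]^{d_x}+(1-\alpha)\,\mathrm{Unif}[\tfrac12,1]^{d_x},
$$
and let $P_0$ have this input law and $W\equiv1$. Thus $s(P_0)=0$.

Choose smooth functions $\chi$ and $\zeta$ with integral zero, compactly supported in $(0,\frac12)^{d_x}$ and $(0,1)^{d_y}$ respectively. Normalize them so that $\|\chi\|_\infty=\|\zeta\|_2=1$.

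For $t\in(0,1]$, set $h_x=t^{1/\beta_x}$ and $h_y=1/\lfloor t^{-1/\beta_y}\rfloor$. Let $y_1,\dots,y_H$ be the lower corners of the grid cubes of side $h_y$, so that $H\ge ct^{-v}$. For $\xi\in\{\pm1\}^H$, let $P_\xi$ have the channel
$$
W_\xi(y|x)=1+c_1t\,\chi(x/h_x)\sum_{l=1}^H\xi_l\,\zeta\big((y-y_l)/h_y\big).\tag{23}
$$
For small $c_1$ we have $P_\xi\in\mathcal P_\alpha$. Its output density is $1$ and its amplitude is $c_1t$. Lemma 1 gives
$$
s(P_\xi)\ge\frac{ct^2}{\log(e/(\alpha t))}.\tag{24}
$$

The inner product in $L^2(P_0)$ of the likelihood ratios of $P_\xi$ and $P_{\xi'}$ is
$$
1+\alpha c_1^2t^{2+u}\|\chi\|_2^2\,\langle\xi,\xi'\rangle/H .
$$
Let $\bar P$ be the uniform mixture of the laws $P_\xi^{\otimes n}$. Using $1+x\le e^x$ and $\cosh x\le e^{x^2/2}$, we get
$$
\int\Big(\frac{d\bar P}{dP_0^{\otimes n}}\Big)^2dP_0^{\otimes n}\le\exp\big(Cc_1^4m^2t^{4+2u+v}\big).
$$
Take $t=m^{-\kappa/2}$, so that $m^2t^{4+2u+v}=1$. For small $c_1$, the total variation distance between $\bar P$ and $P_0^{\otimes n}$ is at most $1/4$.

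Under one of these laws, an estimator therefore errs by at least half the gap (24) with probability at least $3/8$. The same holds for square roots. This gives the bounds $cm^{-\kappa}/\log n$ and $cm^{-\kappa/2}/\sqrt{\log n}$.

For the remaining term, take $t=1$ and multiply the perturbation in (23) by $\tau\in[0,1]$. The resulting coefficient $s_\tau$ is a supremum of convex functions of $\tau$, and $s_0=0$. For $0<h\le\frac12$, convexity and Lemma 1 give
$$
s_{1/2+h}-s_{1/2}\ge2h\,s_{1/2}\ge\frac{ch}{\log(e/\alpha)} .
$$
The divergence between the two $n$-sample laws is at most $Cmh^2$. Take $h=c/\sqrt m$ and apply Pinsker's inequality. The larger of the two lower bounds for $s$ is at least half their sum. ∎

### 4.5 Proof of Theorem 3

Let $\mathsf d$ denote the Wasserstein-1 distance. The upper bound follows from a continuity estimate.

**Lemma 3.** If $P,P'\in\mathcal P_0$ and $s=s(P)>s(P')$, then $s-s(P')\le e^{C/s}\,\mathsf d(P,P')^c$.

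*Proof.* Put $\beta_0=\min\{1,\beta_x,\beta_y\}$ and $\omega=\mathsf d(P,P')^{\beta_0/2}$. Given a function $g$ of $x$, integrate the $\beta_0$-Hölder function $g(x)\,(p_g-p'_g)(y)$ against $P-P'$. This gives
$$
\|p_g-p'_g\|_2^2\le C\|g\|_{C^{\beta_0}}^2\,\omega^2 .
$$
Take $\lambda,f,K$ from Lemma 2, and put $\Lambda=e^{C/s}$. We have $\|\log f\|_{C^{\beta_0}}\le C\sqrt{K/s}\le C/s$. Expanding in powers of $\log f$ gives
$$
f\ge1/\Lambda,\qquad\|f-1\|_{C^{\beta_0}}\le\Lambda\sqrt K,\qquad\|\phi(f)\|_{C^{\beta_0}}\le\Lambda K .
$$
Together with (8), these bounds yield
$$
|\Phi_P(f)-\Phi_{P'}(f)|+|(\mathsf E-\mathsf E')\phi(f)|+\phi(\mathsf E'f)\le\Lambda^CK\omega .
$$
Apply (11) with $g=f$, and (10) under $P'$. We get $(\lambda-s(P'))K\le\Lambda^CK\omega$. Now let $\lambda\uparrow s$. ∎

*Upper bound.* From a countable $\mathsf d$-dense subset of $\mathcal P_0$, choose a law $\check P$ that minimizes, to within $1/n$, the distance to the observed empirical measure. Put $\check s=s(\check P)$.

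Rounding to a grid shows that the uncorrupted empirical measure has expected distance at most $Cn^{-1/(d_x+d_y+2)}$ from $P$. Corruption adds at most $C\eta$. So $\mathsf d(\check P,P)\le C\eta_n^c$ with probability at least $1-\delta$.

With $s^*=\max\{\check s,s(P)\}$, Lemma 3 then gives
$$
|\check s-s(P)|\le\min\{s^*,\ e^{C/s^*}\eta_n^{\,c}\}.
$$
If $s^*\ge2C/(c\log(1/\eta_n))$, the right side is at most $\eta_n^{c/2}$. Otherwise it is at most $2C/(c\log(1/\eta_n))$. Both upper bounds follow.

*Lower bound.* Use $P_0$ and one law (23), with $t=1$ and $\alpha=\eta_n/8$. By (24), their coefficients differ by at least $c/\log(1/\eta_n)$.

Couple the two samples so that they have the same inputs, and agree whenever $X\notin[0,\frac12)^{d_x}$. The number of other points has mean at most $(\eta n+1)/8$. Since $\lfloor\eta n\rfloor+1\ge(\eta n+1)/2$, this number exceeds $\eta n$ with probability at most $1/4$.

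Otherwise the adversary replaces all of these points by one fixed point, and the two observed samples coincide. So the observed laws are within $1/4$ in total variation, and the lower bound follows as in Section 4.4. ∎
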